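# On the position of the sup-inf value between the two envelopes of an inf-connected family

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $\Phi$ and $\Psi$ be the upper and lower envelopes of the functions $\langle\lambda,\varphi(\cdot)\rangle+\omega(\cdot)$, where $\lambda$ runs over a convex body $\Lambda\subset\mathbf R^n$. Let $\tau_m$ be the supremum of those $t\in[0,1]$ for which $(m-2)$-connectedness of the sublevel sets forces $\inf(t\Phi+(1-t)\Psi)$ to be at most the sup-inf value. We prove that $\tau_m$ is subadditive in $m$. It follows that $\tau_n=s/(s+1)$, where $s$ is the Minkowski asymmetry of $\Lambda$, and that $\tau_m=m/(n+1)$ for a simplex. This gives the exact worst case of the minimax gap for two-parameter families with connected sublevel sets. We also obtain the sharp version, for $n$ functions, of Ricceri's formula for the infimum of $\sqrt{\varphi^2+\psi^2}+\omega$.

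## 1. Introduction

In what follows, $X$ is a non-empty Hausdorff space, $\varphi=(\varphi_1,\dots,\varphi_n):X\to\mathbf R^n$ and $\omega:X\to\mathbf R$ are continuous, and $\Lambda\subset\mathbf R^n$ is a convex body, that is, a compact convex set with non-empty interior. Its support function is $h(u)=\max_{\lambda\in\Lambda}\langle\lambda,u\rangle$. We put
$$f(x,\lambda)=\langle\lambda,\varphi(x)\rangle+\omega(x),$$
$$\Phi(x)=\max_{\lambda\in\Lambda}f(x,\lambda),\qquad \Psi(x)=\min_{\lambda\in\Lambda}f(x,\lambda),\qquad v=\sup_{\lambda\in\Lambda}\inf_{x\in X}f(x,\lambda).$$
One always has
$$\inf_X\Psi\le v\le\inf_X\Phi .$$

A function $\eta:X\to\mathbf R$ is *inf-connected* if all the sets $\{\eta<r\}$ are connected. Ricceri showed that inf-connectedness of the functions $f(\cdot,\lambda)$ yields the minimax equality when $n=1$ ([11], [13]). In [14] he obtained it for $n=2$, with $\Lambda$ replaced by a suitable strictly convex arc, under a sign condition on $\varphi_2$.

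Some restriction is needed, as this variant of Remark 1 of [13] shows. Let $X$ be the unit circle, $\Lambda$ the unit disc, $\varphi(x)=x$ and $\omega=0$. Every $f(\cdot,\lambda)$ is inf-connected, and
$$\Psi=-1,\qquad v=0,\qquad\Phi=1 .$$

Here $v$ is halfway between the envelopes. Can it be lower? More generally, how far towards the upper envelope does connectedness push $v$ when it no longer gives equality? To our knowledge, this has not been studied.

Let $m\ge1$ be an integer. A space is *$(m-2)$-connected* if it is non-empty and, for $0\le j\le m-2$, each continuous map of the sphere $S^j$ into it is homotopic to a constant. We say that $\eta$ has *order $m$* if each non-empty set $\{\eta<r\}$ is $(m-2)$-connected. We say that $f$ has order $m$ on a set of parameters if $f(\cdot,\lambda)$ has order $m$ for each $\lambda$ in that set.

Order 1 is no restriction, and order 2 means that the sublevel sets are path-connected. By Proposition 2.1 below, **in all our results order 2 can be replaced by inf-connectedness**.

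A number $t\in[0,1]$ is *$m$-admissible* for $\Lambda$ if
$$\inf_X\,(t\Phi+(1-t)\Psi)\le v\tag{1.1}$$
for all $X,\varphi,\omega$ such that $f$ has order $m$ on $\Lambda$. (The combination in (1.1) is the one used in Hurwicz's decision criterion.) The $m$-admissible numbers form an interval containing $0$. We denote its supremum by $\tau_m=\tau_m(\Lambda)$.

Our main result is the following.

**THEOREM 1.1.** - *For every convex body $\Lambda\subset\mathbf R^n$, the sequence $\{\tau_m\}$ is non-decreasing, $\tau_{n+1}=1$, and*
$$\tau_{m_1+m_2}\le\tau_{m_1}+\tau_{m_2}\qquad\text{for all }m_1,m_2\ge1 .$$
*In particular, $\tau_m+\tau_{n+1-m}\ge1$ for $1\le m\le n$.*

Thus a single counterexample of order $n+1-m$ proves an inequality for all families of order $m$. This is how we compute the constants.

The *Minkowski asymmetry* $s$ of $\Lambda$ is the least $\rho\geq 0$ such that $\Lambda-z\subseteq\rho(z-\Lambda)$ for some $z$. One has $1\le s\le n$, with $s=1$ exactly for centrally symmetric bodies and $s=n$ exactly for simplices ([3]).

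**THEOREM 1.2.** - *Let $1\le m\le n$. Then:*

*(i)* $\ \tau_1=\dfrac1{s+1}$ *and* $\tau_n=\dfrac s{s+1}$;

*(ii)* $\ \dfrac{m+s-n}{s+1}\le\tau_m\le\dfrac m{s+1}$;

*(iii)* $\ \tau_m\ge\left\lceil\dfrac{n+1}m\right\rceil^{-1}$, *with equality for some convex body in $\mathbf R^n$.*

*In particular, $\tau_m=\frac12$ if $\Lambda$ is centrally symmetric, and $\tau_m=\frac m{n+1}$ if $\Lambda$ is a simplex.*

For order $n$, and so for inf-connected families of the form $\lambda_1\varphi_1+\lambda_2\varphi_2+\omega$, we can describe all the valid homogeneous inequalities.

**THEOREM 1.3.** - *Let $G:\mathbf R^n\to\mathbf R$ be continuous and positively homogeneous of degree one. The following are equivalent:*

*(a) $\inf_X(G\circ\varphi+\omega)\le v$ for all $X,\varphi,\omega$ such that $f$ has order $n$ on $\Lambda$;*

*(b) $G\le h$ and, for each $z\in\Lambda$, there is $u\ne0$ with $G(u)\le\langle z,u\rangle$.*

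In the next result, as in [14], connectedness is assumed only along a hypersurface of parameters.

**THEOREM 1.4.** - *Let $0\le l<m\le n$ be integers, $1<p\le\infty$, $\frac1p+\frac1q=1$ and $c_1,\dots,c_n>0$. Put*
$$K=\{\xi\in\mathbf R^n:\xi_i\ge0\text{ for all }i>l\},\qquad S=\{\lambda\in K:\|\lambda\|_q=1\}.$$
*The following are equivalent:*

*(a) for all $X,\varphi,\omega$ such that $\varphi(X)\subseteq K$ and $f$ has order $m$ on $S$, one has*
$$\inf_{x\in X}\big(\|(c_1\varphi_1(x),\dots,c_n\varphi_n(x))\|_p+\omega(x)\big)\le\sup_{\lambda\in S}\inf_{x\in X}f(x,\lambda);$$

*(b) $c_i\le1$ for all $i$, and $\sum_{i>l}c_i^q\le m-l$.*

The case $n=m=p=2$, $l=1$, $c_1=c_2=1$ is Theorem 3.2 of [14], except that there inf-connectedness is required only on a dense set of parameters.

Several ingredients are known. The equality $\tau_{n+1}=1$ comes from the usual combination of a selection theorem with a fixed point theorem (compare [9]), and we claim no novelty for it. Joins of set-valued maps were used by Bárány and Karasev [1] for theorems of Carathéodory type. Boundaries of convex bodies and skeleta of polytopes, which provide our extremal families, are standard examples in the theory of tight embeddings ([8]).

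The third section contains some consequences, of which this is the simplest.

**PROPOSITION 1.1.** - *Let $n=2$, and let $f(\cdot,\lambda)$ be non-negative and inf-connected for each $\lambda\in\Lambda$. Then*
$$\inf_X\Phi\le\Big(1+\frac1s\Big)v .$$
*For every $\Lambda$, the constant is the best possible. Without inf-connectedness, the best constant is $1+s$.*

So connectedness lowers the constant from $3$ to $\frac32$ for a triangle, and leaves it equal to $2$ for a disc.

## 2. Proofs of the main results

We use three known theorems. The first is Theorem 3.1 of [4], for a constant sequence of multifunctions.

**THEOREM 2.A.** - *Let $W$ be a compact metric space of covering dimension at most $m-1$, and let $U:W\to2^X$ have $(m-2)$-connected values. Assume that $\{w:C\subseteq U(w)\}$ is open for each compact $C\subseteq X$. Then $U$ has a continuous selection.*

We apply it to $U(\lambda)=\{f(\cdot,\lambda)<r\}$. Suppose that $W\subset\mathbf R^n$ is compact, $\dim W\le m-1$, $f$ has order $m$ on $W$, and $r>\sup_W\inf_Xf$. Then there is a continuous $\sigma:W\to X$ such that
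$$f(\sigma(\lambda),\lambda)<r\qquad\text{for all }\lambda\in W.\tag{2.1}$$

**THEOREM 2.B** ([5]). - *Let $C\subset\mathbf R^n$ be non-empty, compact and convex, and let $y:C\to\mathbf R^n$ be continuous. Then there is $\mu\in C$ such that $\langle\mu,y(\mu)\rangle=\max_{\lambda\in C}\langle\lambda,y(\mu)\rangle$.*

**THEOREM 2.C.** - *Let a space $Y$ be the union of two open sets $A_1,A_2$, with $A_1\cap A_2=U_1\times U_2$. For $i=1,2$, assume that $U_i$ is $(m_i-2)$-connected and that the projection $U_1\times U_2\to U_i$ extends to a homotopy equivalence $A_i\to U_i$. Then $Y$ is $(m_1+m_2-2)$-connected.*

Indeed, $Y$ is weakly equivalent to the double mapping cylinder of $A_1\leftarrow A_1\cap A_2\to A_2$ ([6], Section 4.K), and hence to the join $U_1*U_2$. The connectivity of the join is given by Lemma 2.3 of [10].

We also need two elementary facts.

**PROPOSITION 2.1.** - *Let $G:\mathbf R^n\to\mathbf R$ be continuous, let $C\subseteq\mathbf R^n$ be convex, and let $\emptyset\neq M\subseteq\mathbf R^n$. Assume that*
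$$\inf_X(G\circ\varphi+\omega)\le\sup_M\inf_Xf$$
*whenever $\varphi(X)\subseteq C$ and $f$ has order 2 on $M$. Then the same holds whenever $\varphi(X)\subseteq C$ and $f(\cdot,\lambda)$ is inf-connected for all $\lambda\in M$, even if $X$ is not Hausdorff.*

PROOF. Let $r<\inf_X(G\circ\varphi+\omega)$. The set $A=(\varphi,\omega)(X)$ lies in the open set
$$O=\{(\xi,\zeta)\in\mathbf R^n\times\mathbf R:G(\xi)+\zeta>r\}.$$
Let $X'$ be the union of all the segments, possibly degenerate, which lie in $O$ and have their endpoints in $A$. For $\lambda\in M$, put $\ell(\xi,\zeta)=\langle\lambda,\xi\rangle+\zeta$. Then $\inf_{X'}\ell=\inf_Xf(\cdot,\lambda)$.

Fix $\rho\in\mathbf R$ and let $H=\{\ell<\rho\}$. Each point of $X'\cap H$ is joined, within $X'\cap H$, to a point of $A\cap H$. Each point of $A\cap H$ is the centre of a ball contained in $O\cap H$. So the path components of $X'\cap H$ cut $A\cap H$ into relatively open sets. But $A\cap H$ is connected, being a continuous image of $\{f(\cdot,\lambda)<\rho\}$. Hence $X'\cap H$ is path-connected or empty.

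The assumption, applied to $X'$ and the coordinate functions, now gives $r\le\sup_M\inf_Xf$. △

**PROPOSITION 2.2.** - *Let $X$ be either the boundary of a convex body in $\mathbf R^m$, or the $(m-1)$-skeleton of a convex polytope $P$, that is, the union of its faces of dimension at most $m-1$. Then every affine function $\ell$ has order $m$ on $X$.*

PROOF. Consider a continuous map $S^j\to X\cap\{\ell<r\}$, with $0\le j\le m-2$. Its image is compact, so we may lower $r$ slightly.

In the first case, either $X\cap\{\ell<r\}=X$, which is an $(m-1)$-sphere, or we may assume that $\{\ell=r\}$ is a hyperplane through an interior point of the body. Radial projection from that point identifies $X\cap\{\ell<r\}$ with an open hemisphere.

In the second case, choose $r'<r$ such that the image lies in $H=\{\ell\le r'\}$ and $\ell\ne r'$ at the vertices of $P$. The convex set $P\cap H$ is obtained from $X\cap H$ by adding the non-empty sets $Q\cap H$, where $Q$ runs over the faces of dimension at least $m$, in order of increasing dimension.

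If $Q\subseteq H$, this attaches a cell of dimension at least $m$. Otherwise, the polytope $Q\cap H$ is attached along all its facets but one, and it deformation retracts onto their union. Neither operation changes $\pi_j$ for $j\le m-2$. So $X\cap H$ is $(m-2)$-connected. △

*Proof of Theorem 1.1.* Monotonicity is clear. Let $f$ have order $n+1$ on $\Lambda$, and let $r>v$. Take $\sigma$ as in (2.1), with $W=\Lambda$, and apply Theorem 2.B to $y=\varphi\circ\sigma$. We get $\Phi(\sigma(\mu))=f(\sigma(\mu),\mu)<r$. Hence $\tau_{n+1}=1$.

Call $(X,\varphi,\omega)$ an *$(m,t)$-obstruction* if $t\Phi+(1-t)\Psi\ge0$ on $X$ and $\{f(\cdot,\lambda)<0\}$ is $(m-2)$-connected for each $\lambda\in\Lambda$. We claim that such a triple exists if and only if $t$ is not $m$-admissible.

If (1.1) fails for a family of order $m$, subtract from $\omega$ a real number lying strictly between the two sides. This gives an obstruction.

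Conversely, given an obstruction, let $\hat X$ be the space obtained from $X\times[0,+\infty[$ by collapsing $X\times\{0\}$ to a point $o$. It is Hausdorff, and the dilations $\theta\cdot(x,\rho)=(x,\theta\rho)$, $\theta\in[0,1]$, form a homotopy. Put
$$\hat f((x,\rho),\lambda)=\rho f(x,\lambda).$$
For $r>0$, the dilations contract $\{\hat f(\cdot,\lambda)<r\}$ to $o$. For $r\le0$, this set is homeomorphic to $\{f(\cdot,\lambda)<0\}\times\,]0,+\infty[$, by means of
$$(x,\rho)\mapsto\Big(x,\rho-\frac r{f(x,\lambda)}\Big).$$
So $\hat f$ has order $m$ on $\Lambda$ and defines again an $(m,t)$-obstruction. Its sup-inf value is $-\infty$, so it violates (1.1). The claim is proved.

To prove subadditivity, we may assume that $\tau_{m_1}+\tau_{m_2}<1$. Choose $t_i>\tau_{m_i}$ with $t:=t_1+t_2\le1$. For $i=1,2$, take an $(m_i,t_i)$-obstruction of the conical form just constructed, with space $X_i$, vertex $o_i$, family $f_i$ and envelopes $\Phi_i,\Psi_i$. On $X=X_1\times X_2$, define
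$$f((x_1,x_2),\lambda)=f_1(x_1,\lambda)+f_2(x_2,\lambda).$$
Its envelopes satisfy
$$\Phi\ge\Phi_1+\Psi_2,\qquad\Phi\ge\Psi_1+\Phi_2,\qquad\Psi\ge\Psi_1+\Psi_2 .$$
Multiplying these by $t_1$, $t_2$ and $1-t$ respectively, and adding, we get
$$t\Phi+(1-t)\Psi\ge\sum_{i=1}^2\big(t_i\Phi_i+(1-t_i)\Psi_i\big)\ge0 .$$

Now fix $\lambda\in\Lambda$ and put
$$Y=\{f(\cdot,\lambda)<0\},\qquad U_i=\{f_i(\cdot,\lambda)<0\},\qquad A_i=\{(x_1,x_2)\in Y:x_i\in U_i\}.$$
The open sets $A_1,A_2$ cover $Y$, and $A_1\cap A_2=U_1\times U_2$. For $(x_1,x_2)\in A_1$, the number $f_1(x_1,\lambda)+\theta f_2(x_2,\lambda)$ is negative at $\theta=0$ and at $\theta=1$, and so for all $\theta\in[0,1]$. Thus $(x_1,\theta\cdot x_2)$ defines a deformation retraction of $A_1$ onto $U_1\times\{o_2\}$, and the projection $A_1\to U_1$ is a homotopy equivalence. The same holds for $A_2$.

By Theorem 2.C, $Y$ is $(m_1+m_2-2)$-connected. We have built an $(m_1+m_2,t)$-obstruction, so $\tau_{m_1+m_2}\le t_1+t_2$. It remains to let $t_i$ tend to $\tau_{m_i}$. △

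*Proof of Theorem 1.2.* Put $G_t(u)=th(u)-(1-t)h(-u)$, so that $t\Phi+(1-t)\Psi=G_t\circ\varphi+\omega$. Comparing support functions, we see that, for $\rho\ge0$,
$$\Lambda-z\subseteq\rho(z-\Lambda)\iff G_{1/(\rho+1)}\le\langle z,\cdot\rangle.\tag{2.2}$$
A translation of $\Lambda$ can be absorbed in $\omega$, so we may assume that $\Lambda\subseteq-s\Lambda$. Then $h(u)\le sh(-u)$ for all $u$. Since $h(u)+h(-u)>0$ for $u\ne0$, the origin is interior to $\Lambda$.

By (2.2), $G_{1/(s+1)}\le0$. As $\inf_X\omega=\inf_Xf(\cdot,0)\le v$, we get $\tau_1\ge1/(s+1)$. For the opposite inequality, take
$$X=\{x\in\mathbf R^n:h(x)+h(-x)=1\},\qquad\varphi(x)=x,\qquad\omega(x)=h(-x).\tag{2.3}$$
Here $\Psi=0$ and $\Phi=1$. Moreover, $\inf_Xf(\cdot,\lambda)\ge t$ is equivalent to $G_t\le\langle\lambda,\cdot\rangle$. By (2.2), $v=1/(s+1)$. Hence $\tau_1=1/(s+1)$.

Theorem 1.1 now gives
$$\tau_m\le m\tau_1,\qquad\tau_m\ge1-\tau_{n+1-m}\ge1-(n+1-m)\tau_1,$$
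which is (ii). In particular, $\tau_n\ge s/(s+1)$. Next, take
$$X=\{x\in\mathbf R^n:h(-x)=1\},\qquad\varphi(x)=x,\qquad\omega=1.\tag{2.4}$$
By Proposition 2.2, this family has order $n$. We have $\Psi=0$ and $\Phi=1+h\ge1+1/s$. Also $v=1$, because $0$ lies both in $\Lambda$ and in the convex hull of $X$. So $\tau_n\le s/(s+1)$, and (i) is proved.

Finally, let $k=\lceil(n+1)/m\rceil\geq 2$. By Theorem 1.1, $1=\tau_{km}\le k\tau_m$.

For the equality case, note that $(k-1)m\le n$. Let $P\subset\mathbf R^n$ be the product of $m$ simplices of dimension $k-1$ and of $n-(k-1)m$ segments, each with barycentre $0$. Let $X$ be the $(m-1)$-skeleton of $P$, and take
$$\varphi(x)=x,\qquad\omega=1,\qquad\Lambda=\{\lambda:1+\langle\lambda,x\rangle\ge0\text{ for all }x\in P\}.\tag{2.5}$$
This family has order $m$, with $\Psi\ge0$ and $v=1$. If $x\in X$, one of its first $m$ components is a vertex of the corresponding simplex. The barycentric coordinate of that vertex, multiplied by $k$, is an affine function which is non-negative on $P$, equal to $1$ at $0$, and equal to $k$ at $x$. It has the form $f(\cdot,\lambda)$ with $\lambda\in\Lambda$. So $\Phi\ge k$, and $\tau_m\le1/k$. △

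*Proof of Theorem 1.3.* Assume (a). One-point spaces give $G\le h$. Given $z\in\Lambda$, take $X=S^{n-1}$, $\varphi(x)=x$ and $\omega(x)=-\langle z,x\rangle$. This family has order $n$, and $v=0$. So the minimum of $G-\langle z,\cdot\rangle$ on $S^{n-1}$ is not positive, and (b) holds.

Now assume (b). Suppose that, for some family of order $n$, one has $v<r<\inf_X(G\circ\varphi+\omega)$. Consider the open balls $B\subset\Lambda$ for which there is $u_B\ne0$ such that
$$G(u_B)\le\langle\lambda,u_B\rangle\qquad\text{for all }\lambda\in\overline B.\tag{2.6}$$
Every non-empty open set $O\subset\Lambda$ contains such a ball. Indeed, choose $z\in O$ and $u$ as in (b), and take any ball contained in $\{\lambda\in O:\langle\lambda-z,u\rangle>0\}$.

Let $\mathcal B$ be a maximal family of pairwise disjoint balls of this kind, and let $W=\Lambda\setminus\bigcup\mathcal B$. The set $W$ is compact, and it contains $\partial\Lambda$ and the boundaries of all the balls of $\mathcal B$. Its interior is empty, so $\dim W\le n-1$ ([7], Chapter IV). Take $\sigma$ as in (2.1) and put $y=\varphi\circ\sigma$. By the choice of $r$,
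$$\langle\lambda,y(\lambda)\rangle<G(y(\lambda))\qquad\text{for all }\lambda\in W.\tag{2.7}$$
In particular, $y$ has no zero in $W$.

Extend $y$ continuously to $\Lambda$. The zeros of the extension form a compact set, which is covered by finitely many balls of $\mathcal B$. On each of these balls $B$, with centre $b$, redefine $y$ by
$$y(b+\theta(\lambda-b))=\theta y(\lambda)-(1-\theta)u_B\qquad(\lambda\in\partial B,\ 0\le\theta\le1).$$
By (2.6) and (2.7), $y(\lambda)$ is not a non-negative multiple of $u_B$ when $\lambda\in\partial B$. So the new map is continuous on $\Lambda$, unchanged on $W$, and has no zero.

Theorem 2.B gives $\mu\in\Lambda$ with
$$\langle\mu,y(\mu)\rangle=h(y(\mu))\ge G(y(\mu)).$$
Since $y(\mu)\ne0$, we have $\mu\in\partial\Lambda\subseteq W$. This contradicts (2.7). △

*Proof of Theorem 1.4.* Assume (b), and put $C=\{\mu\in K:\|\mu\|_q\le1\}$. For $\mu\in C$, let $\mu_*$ be the $(m-l)$-th largest of the numbers $\mu_{l+1},\dots,\mu_n$, counted with multiplicity. By (b),
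$$\sum_{i>l}c_i^q\max\{\mu_i,\mu_*\}^q\le(m-l)\mu_*^q+\sum_{i>l}(\mu_i^q-\mu_*^q)^+\le\sum_{i>l}\mu_i^q ,\tag{2.8}$$
since the middle term is the sum of the $m-l$ largest of the numbers $\mu_i^q$, $i>l$. Define $T:C\to S$ by
$$T_i(\mu)=\begin{cases}c_i\mu_i&\text{if }i\le l,\\ c_i\big(\max\{\mu_i,\mu_*\}+\theta(\mu)\big)&\text{if }i>l,\end{cases}$$
where $\theta(\mu)\ge0$ is chosen so that $\|T(\mu)\|_q=1$.

By (2.8) and $c_i\le1$, this norm is at most $1$ for $\theta=0$. It increases strictly to $+\infty$ with $\theta$, so $\theta(\mu)$ exists and is unique. The function $\theta$ is bounded and has closed graph, so $T$ is continuous.

Let $c=(c_1,\dots,c_n)$. At most $m-l-1$ indices $i>l$ satisfy $\mu_i>\mu_*$. Therefore $T(\mu)-(\mu_*+\theta(\mu))c$ has at most $m-1$ non-zero coordinates. The compact set $W=T(C)$ thus lies in the union of the unit spheres of finitely many subspaces of dimension at most $m$. So $\dim W\le m-1$.

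Given $r>\sup_S\inf_Xf$, take $\sigma$ as in (2.1) and put
$$y_i(\mu)=c_i\varphi_i(\sigma(T(\mu))).$$
Let $\mu$ be given by Theorem 2.B, and let $x=\sigma(T(\mu))$. Since $y(\mu)\in K$, the maximum of $\langle\cdot,y(\mu)\rangle$ on $C$ is $\|y(\mu)\|_p$. For $i>l$ we have $c_i\mu_i\le T_i(\mu)$ and $\varphi_i(x)\ge0$. Hence
$$\|y(\mu)\|_p+\omega(x)=\sum_{i=1}^nc_i\mu_i\varphi_i(x)+\omega(x)\le f(x,T(\mu))<r ,$$
and (a) follows.

Now assume (a). A one-point space, with $\varphi$ equal to the $i$-th basis vector $e_i$, gives $c_i\le1$. Next, let $X$ be the $(m-1)$-skeleton of
$$P=\Big\{x\in K:|x_i|\le1\text{ for }i\le l,\ \sum_{i>l}x_i=1\Big\},$$
with $\varphi_i(x)=x_i/c_i$ and $\omega=0$. This family has order $m$.

If $x\in X$, then either $|x_i|=1$ for some $i\le l$, or at most $m-l$ of the coordinates $x_{l+1},\dots,x_n$ are non-zero. In both cases $\|x\|_p\ge(m-l)^{-1/q}$, by Hölder's inequality in the second one.

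On the other hand, $P$ is the convex hull of $X$ and contains $e_i$ for $i>l$. So, for $\lambda\in S$,
$$\inf_Xf(\cdot,\lambda)\le\min_{i>l}\frac{\lambda_i}{c_i}\le\Big(\sum_{i>l}c_i^q\Big)^{-1/q}.$$
Thus (a) gives $\sum_{i>l}c_i^q\le m-l$. △

## 3. Some applications

For non-negative families, the constants $\tau_m$ bound the ratio between the two sides of the minimax inequality.

**THEOREM 3.1.** - *Let $f$ be non-negative on $X\times\Lambda$ and of order $m\le n$ on $\Lambda$. Then*
$$\inf_X\Phi\le\frac v{\tau_m}\le\left\lceil\frac{n+1}m\right\rceil v .$$
*The last constant is the best one depending only on $n$ and $m$, even for compact $X$.*

PROOF. Since $\Psi\ge0$, we have $t\inf_X\Phi\le v$ for $0\le t<\tau_m$. Let $t$ tend to $\tau_m$ and use Theorem 1.2 (iii). The family (2.5) proves the last assertion. △

*Proof of Proposition 1.1.* The two bounds follow from Theorem 3.1, Theorem 1.2 (i) and Proposition 2.1. The non-negative families (2.4) and (2.3) show that they cannot be improved. △

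REMARK 3.1. - Condition (b) of Theorem 1.3 is preserved by uniform convergence on the unit sphere. Hence $s/(s+1)$ is itself $n$-admissible.

Here is the case of Theorem 1.4 with equal weights.

**COROLLARY 3.1.** - *Let $n\ge2$, and let $\varphi_1,\dots,\varphi_n$ be non-negative, with all their convex combinations inf-connected. Let $p,q,S$ be as in Theorem 1.4, with $l=0$. Then*
$$\inf_{x\in X}\|\varphi(x)\|_p\le\Big(\frac n2\Big)^{1/q}\sup_{\lambda\in S}\inf_{x\in X}\langle\lambda,\varphi(x)\rangle ,$$
*and the constant is the best possible.*

PROOF. Apply Theorem 1.4 and Proposition 2.1, with $m=2$, $\omega=0$ and $c_i=(2/n)^{1/q}$. The families used to prove the necessity of (b) have $\omega=0$, so no smaller constant works. △

REMARK 3.2. - For $p=\infty$, the constant without connectedness is the familiar factor $n$ of the weighted sum method (compare [2]). Splitting the functions into two groups and applying the one-parameter theorem of [11] to the two sums gives $\lceil n/2\rceil$. For three functions, that argument gives $2$, while the exact value is $\frac32$.

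The next result is a counterpart, for several parameters, of the alternative in Theorem 3.1 of [14].

**THEOREM 3.2.** - *Assume that the sets $\{f(\cdot,\lambda)\le r\}$ are compact for all $\lambda\in\Lambda$ and $r\in\mathbf R$. Let $t$ be 2-admissible; for $n=2$, one can take $t=s/(s+1)$. Then either (1.1) holds, or there is a non-empty open set $\Omega\subset\Lambda$ such that $f(\cdot,\lambda)$ has at least two local minima for each $\lambda\in\Omega$.*

PROOF. Suppose that (1.1) fails. By Proposition 2.1, there is $\lambda_0\in\Lambda$ such that $f_0=f(\cdot,\lambda_0)$ is not inf-connected. So some set $\{f_0<r\}$ is the union of two disjoint non-empty open sets $O_1,O_2$.

Choose $x_i\in O_i$ and $\varepsilon>0$ with $f_0(x_i)<r-3\varepsilon$ for $i=1,2$. The sets $C_i=O_i\cap\{f_0\le r-\varepsilon\}$ are compact. Hence, for all $\lambda$ near $\lambda_0$, we have $|f(\cdot,\lambda)-f_0|<\varepsilon$ on $C_1\cup C_2$. A minimum point $y_i$ of $f(\cdot,\lambda)$ on $C_i$ then satisfies
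$$f_0(y_i)<f_0(x_i)+2\varepsilon<r-\varepsilon .$$
So $y_i$ is interior to $C_i$, and it is a local minimum in $X$. Finally, every neighbourhood of $\lambda_0$ meets the interior of $\Lambda$. △

REMARK 3.3. - Under the same compactness assumption, the inequality $v<\inf_X\Phi$ is known to yield one parameter with two global minima ([12]). For $n=2$, the exact threshold for an open set of parameters with two local minima is $s/(s+1)$. Indeed, the family (2.4) violates (1.1) for every $t>s/(s+1)$. Yet $f(\cdot,\lambda)$ has only one local minimum on the convex curve $X$, unless $\lambda=0$ or $\lambda$ is orthogonal to one of its at most countably many maximal segments.

Our last application computes all the constants for a larger class of bodies. Call $\Lambda\subset\mathbf R^n$ *balanced* if $\tau_m+\tau_{n+1-m}=1$ for $1\le m\le n$. By Theorem 1.2, plane bodies, simplices and centrally symmetric bodies are balanced.

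**THEOREM 3.3.** - *Let $\Lambda_1\subset\mathbf R^{n_1}$ and $\Lambda_2\subset\mathbf R^{n_2}$ be balanced, and put $\Lambda=\Lambda_1\times\Lambda_2$, $n=n_1+n_2$. Then $\Lambda$ is balanced, and $\tau_1(\Lambda),\dots,\tau_n(\Lambda)$ is the non-decreasing rearrangement of*
$$\tau_1(\Lambda_1),\dots,\tau_{n_1}(\Lambda_1),\ \tau_1(\Lambda_2),\dots,\tau_{n_2}(\Lambda_2).$$

PROOF. Let $\rho_1\le\dots\le\rho_n<1$ be this rearrangement. Both lists are invariant under $t\mapsto1-t$, so $\rho_m+\rho_{n+1-m}=1$.

Fix $m$ and $t\in\,]\rho_m,1]$. The numbers $\rho_1,\dots,\rho_m$ consist of the first $m_1$ constants of $\Lambda_1$ and the first $m_2$ constants of $\Lambda_2$, where $m_1+m_2=m$. If $m_i\ge1$, let $f_i$ be a conical $(m_i,t)$-obstruction for $\Lambda_i$. If $m_i=0$, let $f_i=0$ on a one-point space.

The family $f_1(x_1,\lambda_1)+f_2(x_2,\lambda_2)$ has envelopes $\Phi_1+\Phi_2$ and $\Psi_1+\Psi_2$. For each parameter, the set where it is negative is $(m-2)$-connected. This is clear if some $m_i$ is $0$. Otherwise it follows from Theorem 2.C, exactly as in the proof of Theorem 1.1.

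So we have an $(m,t)$-obstruction for $\Lambda$, and $\tau_m(\Lambda)\le\rho_m$ for all $m$. By Theorem 1.1,
$$1\le\tau_m(\Lambda)+\tau_{n+1-m}(\Lambda)\le\rho_m+\rho_{n+1-m}=1,$$
and therefore $\tau_m(\Lambda)=\rho_m$. △

REMARK 3.4. - For example, the constants of the product of a triangle and a tetrahedron are $\frac14,\frac13,\frac12,\frac23,\frac34$. For an arbitrary convex body and $1<m<n$, we have only the bounds of Theorems 1.1 and 1.2, and we leave the exact value of $\tau_m$ open.

## References

[1] I. BÁRÁNY and R. KARASEV, *Notes about the Carathéodory number*, Discrete Comput. Geom., **48** (2012), 783-792.

[2] C. BAZGAN, S. RUZIKA, C. THIELEN and D. VANDERPOOTEN, *The power of the weighted sum scalarization for approximating multiobjective optimization problems*, Theory Comput. Syst., **66** (2022), 395-415.

[3] B. GRÜNBAUM, *Measures of symmetry for convex sets*, in "Convexity", Proc. Sympos. Pure Math., vol. 7, 233-270, Amer. Math. Soc., 1963.

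[4] V. GUTEV, *Constructing selections stepwise over skeletons of nerves of covers*, Serdica Math. J., **44** (2018); arXiv:1809.07745.

[5] P. HARTMAN and G. STAMPACCHIA, *On some non-linear elliptic differential-functional equations*, Acta Math., **115** (1966), 271-310.

[6] A. HATCHER, *Algebraic topology*, Cambridge University Press, 2002.

[7] W. HUREWICZ and H. WALLMAN, *Dimension theory*, Princeton University Press, 1941.

[8] W. KÜHNEL, *Tight polyhedral submanifolds and tight triangulations*, Lecture Notes in Math., vol. 1612, Springer, 1995.

[9] J. F. McCLENDON, *Minimax theorems for ANR's*, Proc. Amer. Math. Soc., **90** (1984), 149-154.

[10] J. MILNOR, *Construction of universal bundles, II*, Ann. of Math., **63** (1956), 430-436.

[11] B. RICCERI, *Some topological mini-max theorems via an alternative principle for multifunctions*, Arch. Math. (Basel), **60** (1993), 367-377.

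[12] B. RICCERI, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl., **2** (2017), 99-152.

[13] B. RICCERI, *Minimax theorems in a fully non-convex setting*, J. Nonlinear Var. Anal., **3** (2019), 45-52.

[14] B. RICCERI, *On the infimum of the upper envelope of certain families of functions*, J. Convex Anal., **32** (2025), 789-800.
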